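\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Tuning of a volatility tracking filter: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Goldentayer, Klebaner and Liptser that compares the prediction errors of two volatility filters with their true tracking errors. The Riccati equation defining the filter gain makes the squared tracking errors telescope. This replaces the pointwise risk bound, the stability analysis and the separate treatment of the drift used in the original proof. We also determine exactly when the bound of the theorem is uniform in the deviation level.
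\end{abstract}

\noindent{\bf Key words:} Volatility tracking, Kalman filter, Riccati equation, Prediction error

\smallskip\noindent{\bf JEL Classification:} C13, C14

\smallskip\noindent{\bf Mathematics Subject Classification:} 62M20, 62G05, 93E11

\section{Introduction}

\subsection{}
When the volatility in the Black--Scholes model varies with time, it has to be recovered from the prices. The usual tools are the recursions of Engle \cite{Eng} and Bollerslev \cite{Bol}, in which several parameters must be fitted. Goldentayer, Klebaner and Liptser \cite{GKL} use instead a filter with a single parameter $\vartheta$, due to Khasminskii and Liptser \cite{KhL} and Goldentayer and Liptser \cite{GL}. They select $\vartheta$ by minimizing the one-step prediction error. Their main theorem supports this choice: differences of prediction errors, which are observed, are close to differences of tracking errors, which are not.

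In this paper we give a simpler proof of that theorem.

\subsection{}
Let the price $S(t)$ satisfy
$$
dS(t)=\mu(t)S(t)dt+\sqrt{v(t)}S(t)dB_t,\quad 0\le t\le T,
$$
with a Brownian motion $B$, and be sampled at $t_i=i\triangle$, $\triangle=T/n$. Put
$$
X_i=\frac1\triangle\ln^2\frac{S(t_i)}{S(t_{i-1})},\qquad
v_{i-1}=\frac1\triangle\int_{t_{i-1}}^{t_i}v(s)ds.
$$
For the estimates $\widehat v_i(\vartheta)$, defined in \eqref{filter} below, set
\begin{gather*}
S_n(\vartheta)=\frac1n\sum_{i=1}^n\big(X_i-\widehat v_{i-1}(\vartheta)\big)^2,\qquad
V_n(\vartheta)=\frac1n\sum_{i=1}^n\big(v_{i-1}-\widehat v_{i-1}(\vartheta)\big)^2,\\
D_n=[S_n(\vartheta')-S_n(\vartheta'')]-[V_n(\vartheta')-V_n(\vartheta'')].
\end{gather*}
Suppose that $v^{(k)}$ is Lipschitz. Theorem 2.1 of \cite{GKL} asserts that, for $\varepsilon>0$ and large $n$,
\begin{equation}\label{main}
P(|D_n|>\varepsilon)\le C\varepsilon^{-2}n^{-(4k+5)/(2k+3)}.
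\end{equation}

The proof in \cite{GKL}, the only one known to us, expands $D_n$ and applies Chebyshev's inequality. Its real work lies in three supporting results:
\begin{itemize}
\item the risk bound of \cite{KhL} at each time outside a boundary layer;
\item an exponential bound for powers of the filter matrix, derived when the characteristic roots are distinct and have negative real parts (distinctness is checked in \cite{GL} for $k\le4$);
\item a comparison of the filters with and without the drift term \cite[Lemma A.1]{GKL}.
\end{itemize}
We use none of these. Only the \emph{sum} of the risks matters for \eqref{main}, and this sum is bounded directly, by completing two squares in the Riccati equation and telescoping (Lemma \ref{lem}).

The inverse Riccati matrix is a classical Lyapunov function for the Kalman--Bucy filter \cite{KB}. For the deterministic least squares view of this filter see Willems \cite{W}. Bounds on its cumulative error in terms of the disturbances are given by Hassibi and Kailath \cite{HK} and by Yasini and Pelckmans \cite{YP}, and Lemma \ref{lem} is an inequality of that kind. The rescaling of the errors is adapted from \cite{KhL,GL}, and the expansion of $D_n$ is that of \cite{GKL}. We add two observations. If the filter is compared with the finite differences of $v_i$, rather than with the derivatives of $v$, all disturbances enter along the two directions that the Riccati equation controls. Also, the step of the filter is so small that its second order terms accumulate only to a bounded factor, so that no contraction is needed.

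We prove \eqref{main} for every $k$, for arbitrary bounded initial values, and for every $\varepsilon>0$ once $n$ is large, with $C$ independent of $\varepsilon$. One may also read \eqref{main} as holding for all $\varepsilon>0$ simultaneously. That reading is false for some initial values (Appendix \ref{AppB}), and we prove it whenever it is true.

\section{The estimator. Comparison of errors}

\subsection{Assumptions and notation}

The hypotheses are those of \cite{GKL}. The functions $v,\mu$ are deterministic; for random $v$ see Remark \ref{random}.

\begin{assumption}\label{A1}
The function $v$ is strictly positive and has $k\ge0$ derivatives on $[0,T]$, and $v^{(k)}$ is Lipschitz with constant $L$.
\end{assumption}

\begin{assumption}\label{A2}
The function $\mu$ is bounded.
\end{assumption}

We write $C,c$ for positive constants that may change from line to line. They may depend on $k,T,L$, on the filter parameters, and on bounds for $\mu,v,\dots,v^{(k)}$ and for the initial values. They never depend on $n$, $i$ or $\varepsilon$. Put
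$$
N=n^{(2k+2)/(2k+3)},\qquad r_n=\frac1{nN}=n^{-(4k+5)/(2k+3)},
$$
and note that $\sqrt n\le N\le n$.

By It\^o's formula, $X_i=(m_i+\sqrt{v_{i-1}}\,\xi_i)^2$, where the $\xi_i$ are independent standard Gaussian variables and $m_i=\triangle^{-1/2}\int_{t_{i-1}}^{t_i}(\mu-v/2)ds$. Hence
$$
X_i=v_{i-1}+\eta_i+\theta_i,\qquad
\eta_i=v_{i-1}(\xi_i^2-1)+2m_i\sqrt{v_{i-1}}\,\xi_i,\qquad
\theta_i=m_i^2\le \frac Cn.
$$
The $\eta_i$ are independent and centered, and $|\eta_i|\le C(1+\xi_i^2)$. Since $e^x\le1+x+x^2e^{|x|}$, it follows that
\begin{equation}\label{noise}
E\eta_i^2\le C,\qquad Ee^{t\eta_i}\le e^{Ct^2}\quad\text{for }|t|\le c.
\end{equation}

\subsection{Design of the filter}

Let $A=(1,0,\dots,0)$ and $b=(0,\dots,0,1)^*$ have $k+1$ entries, where $^*$ denotes transposition. Let $a$ be the shift matrix, $a(x_0,\dots,x_k)^*=(x_1,\dots,x_k,0)^*$. The filter is defined through the positive definite solution $U=(U_{ij})_{i,j=0}^k$ of the Riccati equation\footnote{This is the equation of \cite[Section 2.2]{GL}, which yields the gains tabulated in \cite{GKL}. The term $bb^*$ is misprinted in \cite{GKL}.}
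\begin{equation}\label{ric}
aU+Ua^*+bb^*-UA^*AU=0.
\end{equation}
For $\vartheta>0$, the estimate $\widehat v_i=\widehat v_i^{(0)}$ is computed from
\begin{equation}\label{filter}
\widehat v^{(j)}_i=\widehat v^{(j)}_{i-1}+\frac1n\widehat v^{(j+1)}_{i-1}
+\frac{U_{0j}\vartheta^{(j+1)/(k+1)}}{n^{(2k+2-j)/(2k+3)}}\big(X_i-\widehat v_{i-1}\big),
\quad j=0,\dots,k,
\end{equation}
where $\widehat v^{(k+1)}_i\equiv0$. The initial values are arbitrary numbers, bounded in $n$.

\subsection{An equation for the error}

Put $\delta=\vartheta^{1/(k+1)}/N$. The gain in \eqref{filter} equals $U_{0j}\delta(n\delta)^j$, and
$$
n\delta\ge c,\qquad n\delta^2\le C.
$$
Continue $v$ beyond $T$ by its Taylor polynomial of degree $k$ at $T$, so that $v_i$ is defined for all $i\ge0$. Write $\nabla v_i=v_{i+1}-v_i$. For $j\le k$, the quotient $\nabla^jv_i/\triangle^j$ is an average of $v^{(j)}(t_i+s)$ over $s\in[0,(j+1)\triangle]$, with a weight that does not depend on $i$. Therefore
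\begin{equation}\label{diff}
|\nabla^jv_0|\le C\triangle^j\quad(j\le k),\qquad |\nabla^{k+1}v_i|\le L\triangle^{k+1}.
\end{equation}

Let $e_i$ be the column vector with entries
$$
e_i^{(j)}=(n\delta)^{-j}\,\widehat v_i^{(j)}-\delta^{-j}\nabla^jv_i,\qquad j=0,\dots,k,
$$
so that $Ae_i=\widehat v_i-v_i$. Divide \eqref{filter} by $(n\delta)^j$, and subtract $\delta^{-j}$ times the identity $\nabla^jv_i=\nabla^jv_{i-1}+\nabla^{j+1}v_{i-1}$. As $X_i-\widehat v_{i-1}=\eta_i+\theta_i-Ae_{i-1}$, we get
\begin{equation}\label{err}
e_i=e_{i-1}+\delta\big[Me_{i-1}+UA^*(\eta_i+\theta_i)+bw_i\big],
\end{equation}
where $M=a-UA^*A$ and $w_i=-\delta^{-(k+1)}\nabla^{k+1}v_{i-1}$. By \eqref{diff},
$$
|e_0|\le C,\qquad w_i^2\le C(n\delta)^{-(2k+2)}\le C/N.
$$

\subsection{Comparison of two parameter values}

Since \eqref{err} is linear,
$$
\widehat v_i(\vartheta)-v_i=u_i(\vartheta)+g_i(\vartheta),\qquad g_i(\vartheta)=A(I+\delta M)^ie_0.
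$$
Here $u_i$ is the first entry of the solution of \eqref{err} started from zero, and $g_i$ is the deterministic response to the initial error, with all inputs set to zero. Lemma \ref{lem} of Appendix \ref{AppA}, applied to each part, gives
\begin{equation}\label{sums}
\sum_{i=0}^{n-1}Eu_i^2\le \frac{Cn}N,\qquad
\sum_{i=0}^{n-1}g_i^2\le CN|e_0|^2\le CN.
\end{equation}
Write $\bar u_i=u_i(\vartheta'')-u_i(\vartheta')$, $\bar g_i=g_i(\vartheta'')-g_i(\vartheta')$ and $G_n=\sum_{i=0}^{n-1}\bar g_i^2$.

\begin{theorem}\label{thm}
Let Assumptions \ref{A1} and \ref{A2} hold and let $\vartheta',\vartheta''>0$. Then
$$
P(|D_n|>\varepsilon)\le C\varepsilon^{-2}n^{-(4k+5)/(2k+3)}
$$
\begin{enumerate}
\item[\rm(i)] for every $\varepsilon>0$ and all sufficiently large $n$, namely as soon as $\varepsilon\ge Cn^{-(k+2)/(2k+3)}\ln n$;
\item[\rm(ii)] for all $\varepsilon>0$ and all $n$ simultaneously, if $G_n\le Cn^{1/(2k+3)}$.
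\end{enumerate}
\end{theorem}

\begin{proof}
On expanding the squares, the terms $(\eta_i+\theta_i)^2$ cancel, and $D_n=Z_n+R_n$ with
$$
Z_n=\frac2n\sum_{i=1}^n\bar g_{i-1}\eta_i,\qquad
R_n=\frac2n\sum_{i=1}^n\bar u_{i-1}\eta_i+\frac2n\sum_{i=1}^n(\bar u_{i-1}+\bar g_{i-1})\theta_i.
$$
The terms $\bar u_{i-1}\eta_i$ are orthogonal, because $\bar u_{i-1}$ depends only on $\eta_1,\dots,\eta_{i-1}$. To the last sum we apply the Cauchy--Schwarz inequality, with $\sum\theta_i^2\le C/n$. By \eqref{sums},
\begin{equation}\label{R}
ER_n^2\le\frac C{n^2}\cdot\frac nN+\frac C{n^3}\Big(\frac nN+N\Big)\le Cr_n.
\end{equation}
If $G_n=0$, then $Z_n=0$ and Chebyshev's inequality finishes the proof. Otherwise, independence and \eqref{noise} give
\begin{equation}\label{Z}
E\exp\big(\pm cnZ_n/\sqrt{G_n}\big)\le\prod_{i=0}^{n-1}\exp\big(C\bar g_i^2/G_n\big)=e^C.
\end{equation}
Markov's inequality, applied to \eqref{R} and \eqref{Z}, yields
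$$
P(|D_n|>\varepsilon)\le C\varepsilon^{-2}r_n+Ce^{-x},\qquad x=cn\varepsilon/\sqrt{G_n}.
$$
In case (ii), $G_n\le Cn^2r_n$, so $e^{-x}\le x^{-2}\le C\varepsilon^{-2}r_n$. In case (i) we use $G_n\le CN$. Since $\sqrt N/n=n^{-(k+2)/(2k+3)}$, the condition on $\varepsilon$ ensures $x\ge2\ln n$, and then
$$
e^{-x}\le4x^{-2}e^{-x/2}\le C\varepsilon^{-2}Nn^{-3}\le C\varepsilon^{-2}r_n.
$$
This proves both statements.
\end{proof}

\begin{remark}
Case (ii) covers filters without a boundary layer, that is, filters whose initial values already have the optimal accuracy
$$
\widehat v_0^{(j)}=T^jv^{(j)}(0)+O\big(n^{-(k+1-j)/(2k+3)}\big).
$$
Indeed, $n^j\nabla^jv_0=T^jv^{(j)}(0)+O(1/n)$, so $|e_0|^2=O(1/N)$, and $G_n=O(1)$ by \eqref{sums}.
\end{remark}

\begin{remark}\label{random}
Let $v$ be a random process, independent of $B$, that satisfies Assumption \ref{A1} with nonrandom bounds. Then the theorem follows by conditioning on $v$, since the constants depend only on those bounds.
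\end{remark}

\section{Conclusions}

The comparison theorem of \cite{GKL} needs only a bound on the cumulative tracking error. The equation that defines the gain supplies this bound for every $k$. A single inequality accounts for the noise, the drift, the smoothing bias and the initial error.

\appendix

\section{The telescoping lemma}\label{AppA}

\begin{lemma}\label{lem}
Let $\delta>0$ and $n\delta^2\le K$. Let $e_i$ solve \eqref{err} with any deterministic $e_0,\theta_i,w_i$ and any independent, centered, square integrable $\eta_i$. Then, with $C$ depending only on $k$ and $K$,
$$
\sum_{i=0}^{n-1}E(Ae_i)^2\le C\Big(\frac{|e_0|^2}\delta+\sum_{i=1}^nf_i\Big),
\qquad f_i=\delta E\eta_i^2+\theta_i^2+w_i^2.
$$
\end{lemma}

\begin{proof}
Put $Q=U^{-1}$. Multiplying \eqref{ric} by $Q$ on the left and on the right, we obtain
\begin{equation}\label{lyap}
QM+M^*Q=-A^*A-Qbb^*Q.
\end{equation}
Hence, for any vector $x$ and numbers $\theta,w$,
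\begin{align*}
2x^*Q(Mx+UA^*\theta+bw)&=-(Ax)^2+2\theta Ax-(b^*Qx)^2+2w\,b^*Qx\\
&\le-\tfrac12(Ax)^2+2\theta^2+w^2.
\end{align*}
Let $H_i=Ee_i^*Qe_i$, and substitute \eqref{err}. In the term of order $\delta$ the noise drops out, because $\eta_i$ is centered and independent of $e_{i-1}$. The rest of that term is bounded by the last display. The term of order $\delta^2$ is at most $C\delta^2(H_{i-1}+E\eta_i^2+\theta_i^2+w_i^2)$, as $Q$ is positive definite. Since $\delta\le\sqrt K$, we get
$$
\frac\delta2E(Ae_{i-1})^2\le\rho H_{i-1}-H_i+C\delta f_i,\qquad\rho=1+C\delta^2.
$$
Multiply by $\rho^{-i}$ and sum. The terms with $H$ telescope and $H_n\ge0$, so
$$
\frac\delta2\,\rho^{-n}\sum_{i=1}^nE(Ae_{i-1})^2\le H_0+C\delta\sum_{i=1}^nf_i.
$$
It remains to note that $\rho^n\le e^{Cn\delta^2}\le e^{CK}$.
\end{proof}

\section{The boundary layer and uniformity in $\varepsilon$}\label{AppB}

This appendix is not used in the proof of Theorem \ref{thm}. It shows that the condition in (ii) is necessary, and that the range of $\varepsilon$ in (i) is optimal up to the logarithm. Constants may now also depend on $\min v$.

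\begin{proposition}
{\rm(a)} If \eqref{main} holds for all $\varepsilon>0$ and all $n\ge n_0$, with $C$ and $n_0$ independent of $\varepsilon$, then $G_n=O(n^{1/(2k+3)})$.

{\rm(b)} Let $k\ge0$, $v\equiv1$ and $\vartheta'\ne\vartheta''$, and start both filters from $(2,0,\dots,0)$. Then \eqref{main} fails along a sequence $\varepsilon_n\asymp n^{-(k+2)/(2k+3)}$.
\end{proposition}

\begin{proof}
We need only consider $n$ with $G_n>0$. Since $2v_{i-1}^2\le E\eta_i^2\le C$, we have $s_n^2:=EZ_n^2\asymp G_n/n^2$. By \eqref{Z}, $EZ_n^4\le Cs_n^4$. The Cauchy--Schwarz inequality, in the manner of Paley and Zygmund, gives
$$
\tfrac34s_n^2\le E\big[Z_n^2;\,|Z_n|>s_n/2\big]\le Cs_n^2\,P(|Z_n|>s_n/2)^{1/2}.
$$
Together with \eqref{R}, this shows that
$$
P(|D_n|>s_n/4)\ge c-Cr_n/s_n^2.
$$
Thus \eqref{main} at $\varepsilon_n=s_n/4$ forces $s_n^2\le Cr_n$, that is, $G_n\le Cn^{1/(2k+3)}$. This proves (a).

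In (b) we have $e_0=A^*$. For each $s\ge0$,
$$
g_{\lfloor Ns\rfloor}(\vartheta)\to\varphi_\vartheta(s):=A\exp\big(\vartheta^{1/(k+1)}sM\big)A^*,\qquad n\to\infty.
$$
The derivative of $\varphi_\vartheta$ at zero is $-U_{00}\vartheta^{1/(k+1)}$, and $U_{00}>0$. So, by Fatou's lemma,
$$
\liminf_{n\to\infty}\frac{G_n}N\ge\int_0^1\big(\varphi_{\vartheta'}(s)-\varphi_{\vartheta''}(s)\big)^2ds>0.
$$
Hence $G_n\asymp N$, which is of larger order than $n^{1/(2k+3)}$. Therefore \eqref{main} fails at $\varepsilon_n=s_n/4\asymp\sqrt N/n$.
\end{proof}

\begin{remark}
The boundary layer has length of order $n^{-1/(2k+3)}\ln n$ in the time $t_i$ (see \cite{GL}), and so contains about $N\ln n$ observations. In \cite{GKL} the first of these lengths is applied to the index $i$, which is why the effect above does not appear there.

If the first $m\ge CN\ln n$ terms are omitted from $S_n$ and $V_n$, then \eqref{main} does hold for all $\varepsilon$ simultaneously, for large $n$ and any bounded initial values. To see this, let $Mx=\lambda x$ with $x\ne0$. Then $Ax\ne0$: otherwise $x$ would be an eigenvector of $a$ with first entry zero, and there is none. So $\operatorname{Re}\lambda<0$ by \eqref{lyap}. In a basis where $M$ is triangular with small off-diagonal entries, $\|I+\delta M\|\le1-c\delta$ for small $\delta$. Consequently $\sum_{i=m}^{n-1}\bar g_i^2\le Cne^{-cm/N}\le C$, and the proof of (ii) applies to the shortened sums.
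\end{remark}

\begin{thebibliography}{9}

\bibitem{Bol} Bollerslev, T., \emph{Generalized autoregressive conditional heteroskedasticity}, Journal of Econometrics, {\bf 31}, 1986, pp. 307--327.

\bibitem{Eng} Engle, R., \emph{Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation}, Econometrica, {\bf 50}, 1982, pp. 987--1007.

\bibitem{GKL} Goldentayer, L., Klebaner, F. and Liptser, R., \emph{Tracking of historical volatility}, arXiv:math/0404277, 2004. Journal version: \emph{Tracking volatility}, Problems of Information Transmission, {\bf 41}, 2005, pp. 212--229. Our references and comments concern the arXiv text only.

\bibitem{GL} Goldentayer, L. and Liptser, R., \emph{On-line tracking of a smooth regression function}, arXiv:math/0207044, 2002.

\bibitem{HK} Hassibi, B. and Kailath, T., \emph{$H^\infty$ bounds for least-squares estimators}, IEEE Transactions on Automatic Control, {\bf 46}, 2001, pp. 309--314.

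\bibitem{KB} Kalman, R.E. and Bucy, R.S., \emph{New results in linear filtering and prediction theory}, Journal of Basic Engineering, {\bf 83}, 1961, pp. 95--108.

\bibitem{KhL} Khasminskii, R. and Liptser, R., \emph{On-line estimation of a smooth regression function}, Theory of Probability and its Applications, {\bf 47}, no. 3, 2002.

\bibitem{W} Willems, J.C., \emph{Deterministic least squares filtering}, Journal of Econometrics, {\bf 118}, 2004, pp. 341--373.

\bibitem{YP} Yasini, S. and Pelckmans, K., \emph{Worst-case prediction performance analysis of the Kalman filter}, arXiv:1611.02050, 2016.

\end{thebibliography}
\end{document}
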